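# How Far Do the Dual Weights Move? Phase-less Updates Approximate Mixed Packing and Covering LPs in $\tilde O(\epsilon^{-2})$ Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiplicative update algorithms for mixed packing and covering linear programs (LPs) are steered by exponential weights on the constraints. The usual analyses allow these weights to move to entirely new constraints about $1/\epsilon$ times, and pay for every move. We ask how far they really move. We show that in a sufficiently long increase-only run with gradient-proportional steps, the weight vectors of half of the iterations all lie below a single vector. Its mass is bounded, up to logarithmic factors, by one plus the decrease of the potential.

It follows that the parallel algorithm of Mahoney, Rao, Wang and Zhang, with its updates unchanged, solves the $(1+\epsilon)$-feasibility problem when cut off after $\tilde O(1/\epsilon^2)$ iterations. They proved $\tilde O(1/\epsilon^3)$ and conjectured our bound, which is tight for their algorithm. We also obtain a stateless algorithm that converges from every starting point in $\tilde O(1/\epsilon^2)$ synchronous rounds, provided the instance is feasible or its optimum is known to within polynomial factors. The published stateless bound is $\tilde O(1/\epsilon^5)$.

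**Keywords and phrases** Mixed packing and covering, Multiplicative weights, Parallel algorithm, Stateless algorithm

## 1 Introduction

A mixed packing and covering LP places both upper and lower bounds on non-negative combinations of non-negative variables. Load balancing, generalized matching and non-negative linear systems all have this form. After scaling the rows, the problem is

$$\lambda^*=\min\{\lambda: Px\le\lambda\mathbf 1,\ Cx\ge \mathbf 1,\ x\ge0\},\tag{1}$$

where $P,C\ge0$ have $m$ columns and, together, $n$ rows and $N$ non-zero entries. We consider width-independent algorithms, whose iteration counts do not depend on the size of the entries. The notation $\tilde O$ hides powers of $\log(mn/\epsilon)$.

The simplest such algorithms put a probability vector $y$ on the packing rows and another, $z$, on the covering rows. They increase a variable when its covering gradient $(C^\top z)_i$ exceeds its packing gradient $(P^\top y)_i$. Their analyses divide time into *phases*, inside which the weights are under control, and start afresh in each phase. This treats the weights as if they could be replaced completely from one phase to the next.

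In this paper we ask whether they can. For a set $S$ of iterations, we measure the movement of the weights $y^t$ by the mass of their *envelope*,

$$M(S)=\sum_j\max_{t\in S}y^t_j .$$

This equals $1$ if the weights stand still, and $k$ if they visit $k$ distributions with disjoint supports.

### 1.1 Previous work

Luby and Nisan [9] gave the first width-independent algorithm, for pure packing and pure covering, with $\tilde O(1/\epsilon^4)$ iterations. Young [13, 14] obtained the same exponent for mixed LPs. Allen-Zhu and Orecchia [1] made each step proportional to its gradient and reached $\tilde O(1/\epsilon^3)$ in the pure case, later improved to $\tilde O(1/\epsilon^2)$ [6, 10, 12].

The closest work to ours is that of Mahoney, Rao, Wang and Zhang [10]. They brought gradient-proportional steps into Young's algorithm and removed the phases from its execution. Their analysis still has $\tilde O(1/\epsilon)$ phases of $\tilde O(1/\epsilon^2)$ iterations each. In their Section 2.1 they conjecture that $\tilde O(1/\epsilon^2)$ is the true total.

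A second line of work uses accelerated first order methods. Boob, Sawlani and Wang [4] obtain a $1/\epsilon$ rate for mixed LPs, at the price of a factor of the width. Diakonikolas and Kornowski [5] recently obtained a width-independent $\tilde O(1/\epsilon)$ bound for pure LPs. Their survey lists no width-independent parallel bound better than $1/\epsilon^2$ for mixed LPs.

A third line asks for *stateless* algorithms, which keep no history and use no global quantities. Awerbuch and Khandekar [2] gave one for pure LPs, and Makari Manshadi et al. [11] gave one for mixed LPs. Both have a $1/\epsilon^5$ dependence. Bernstein, Gupta and Wang [3] remove the global normalizer from Young's algorithm by using a threshold that rises on a fixed schedule.

### 1.2 Our results

Our main tool, Lemma 6, applies to increase-only runs with gradient-proportional steps that last longer than a threshold of order $\tilde O(1/\epsilon^2)$. It finds a set $S$ containing half of the iterations for which $M(S)$ is at most polylogarithmic times one plus the decrease of the potential. Counting phases gives only $M(S)=\tilde O(1/\epsilon)$. We draw two consequences.

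First, we prove the conjecture of [10] for the algorithm of that paper. Cut off after $\tilde O(1/\epsilon^2)$ iterations, it solves the $(1+\epsilon)$-feasibility problem, and on some instances it needs $\Omega(1/\epsilon^2)$ iterations (Theorem 10). Its work is therefore $\tilde O(N/\epsilon^2)$, without the lazy updates that [10, 14] use to reach this bound.

Second, we replace growth from a small starting point by a slow uniform decay, which gives a one-line stateless update. If $\lambda^*\le1$, or if $\lambda^*$ is known to within polynomial factors, it reaches an approximate solution from any start in $\tilde O(1/\epsilon^2)$ synchronous rounds. All later iterates are approximate solutions too (Theorem 11). Among updates that use only the gradient ratio and never increase our potential, the exponent $2$ is optimal (Proposition 12).

## 2 Technical overview

Write $a=P^\top y$ and $b=C^\top z$, and let $K=\tilde O(1/\epsilon)$ be the inverse step size. A variable can grow only by a polynomial factor, so its relative advantages $(1-a_i/b_i)_+$ sum to $\tilde O(K)$ over the iterations in which it moves. If the LP is feasible with slack $\gamma$, every iteration has total advantage at least $\gamma$ on an optimal solution. Comparing the two facts gives $\gamma|S|\le\tilde O(K)\,M(S)$, once we exclude the few iterations in which some $b_i$ is much larger than $a_i$. The potential can fall by only $O(\gamma K)$, so it suffices to charge $M(S)$ to that fall.

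Because the potential is convex and never increases, the squared Hellinger distance between $y^t$ and a later $y^s$ is at most about $\langle b^t-a^t,x^s-x^t\rangle$. So the weights move only if variables that had an advantage at time $t$ grow afterwards. Such variables are already growing at time $t$. When we average over $t$ in a window, their advantages add up to the logarithm of their growth, and we can charge the result to the decrease of the potential in that window. The window's length cancels in this estimate, so we can chain it over all dyadic scales with only logarithmic loss.

The charge fails when a variable grows while its constraints have temporarily lost their weight, since that growth costs no potential. But a constraint with little weight can absorb load only as fast as the soft maximum rises. Moreover, the total weight lost is bounded by the very quantity we are estimating. In a long run the soft maximum rises slowly in most windows, so this error has a small coefficient and can be absorbed.

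### 2.1 Remarks

The potential is Young's [13]. The smoothness calculation and the division into good and bad iterations come from [10]. The chaining is the classical Rademacher–Menshov argument. The descent property of our stateless update is the majorization familiar from non-negative matrix factorization [7, 8], and its decay plays the role of the schedule in [3].

We work in exact arithmetic and do not optimize logarithmic factors. Our lower bounds concern the update rules studied here, not arbitrary algorithms.

## 3 The Phase-less Algorithm for Mixed Packing and Covering LPs

### 3.1 Preliminaries

Throughout, $0<\epsilon\le1/20$. We assume without loss of generality that $P$ has no zero row or column and that $C$ has no zero row. By a standard reduction [13], problem (1) reduces to the *$(1+\epsilon)$-feasibility problem*: find $x\ge0$ with $0<\max Px\le(1+\epsilon)\min Cx$, or conclude that $\lambda^*>1-10\epsilon$.

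Superscripts $q,r,s,t,T$ denote time, $P_j$ is the $j$-th row of $P$, and $\|\cdot\|$ is the Euclidean norm. Functions of vectors act entrywise. For probability vectors we use the standard bound

$$\|\sqrt y-\sqrt{y'}\|^2\le \mathrm{KL}(y\|y').\tag{2}$$

For $v\ge w>0$ we use

$$(v-w)\ln\frac vw\le\Big(4+\ln\frac vw\Big)(\sqrt v-\sqrt w)^2.\tag{3}$$

With $v/w=e^{4\zeta}$, this is the inequality $\coth\zeta\le1+1/\zeta$.

### 3.2 Algorithm

We restate the algorithm of [10]. If $b_i=0$, we set $\delta_i=0$.

> **Algorithm 1** (Mahoney, Rao, Wang and Zhang)
>
> Let $K=10\ln n/\epsilon$ and $x_i=1/(m\max_jP_{ji})$. While $\max Px<K$ and $\min Cx<K$:
>
> 1. Delete the covering rows $k$ with $(Cx)_k\ge K$.
> 2. Let $Y=\sum_je^{(Px)_j}$ and $Z=\sum_ke^{-(Cx)_k}$, over the remaining rows.
> 3. Let $y=e^{Px}/Y$, $z=e^{-Cx}/Z$, $a=P^\top y$, $b=C^\top z$ and $\delta_i=(1-a_i/b_i)_+$.
> 4. Let $\Delta_i=\delta_i/2$ if $\delta_i\ge\epsilon/50$, and $\Delta_i=0$ otherwise.
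> 5. If $\Delta=0$, return "infeasible". Otherwise set $x_i\leftarrow x_i(1+\Delta_i/K)$ for all $i$.
>
> Return $x/K$.

Let $x^0,\dots,x^{T^*}$ be the iterates that pass the test of the loop. They satisfy $x^t\le mKx^0$, so there are finitely many. All statements about iterates below refer to these.

### 3.3 Proof of Correctness

The potential is $f^t=\ln Y^t+\ln Z^t$. Since $Px^0\le\mathbf 1$, we have $f^0\le1+2\ln(n/2)\le2\ln n$. The smallest covering row has not been deleted, so

$$f^t\ge\max Px^t-\min Cx^t.\tag{4}$$

The decrease of $f$ established in [10] is cubic in the steps. We need a quadratic decrease, which follows from a sharper constant in the same calculation. The proof is in Appendix A.

► **Lemma 1.** *For $t<T^*$, we have $f^t-f^{t+1}\ge\frac{4}{5K}\sum_ib_i^tx_i^t(\Delta_i^t)^2$.*

► **Lemma 2** ([10]). *Whichever answer Algorithm 1 returns is correct.*

**Proof.** Let $u$ be optimal in (1). In every iteration,

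$$\langle b,u\rangle\ge1\quad\text{and}\quad\langle a,u\rangle\le\lambda^*.\tag{5}$$

If $\Delta=0$, then $a\ge(1-\epsilon/50)b$, so $\lambda^*\ge1-\epsilon/50$.

Otherwise the loop ends, and its last step adds at most $1/2$ to each packing row. By (4) and Lemma 1, the final $x$ satisfies
$$\max Px\le\min Cx+2\ln n+\tfrac12\le\min Cx+\epsilon K/3.$$
One of $\max Px$ and $\min Cx$ is at least $K$. Hence $\min Cx\ge K/3$, and the claim follows. ◀

### 3.4 Analysis of Convergence

We first isolate the properties that we use, since they will be needed again in Section 4.

► **Definition 3.** Let $K\ge2$, $L\ge1$, $H\ge2$ and $\kappa\ge0$. A *monotone run* of length $T$ consists of positive vectors $x^t,y^t$ and *levels* $\ell^t$ for $0\le t\le T$, numbers $\nu^t\ge0$, and a set $G\subseteq\{0,\dots,T-1\}$ of *good* iterations. Writing $x_i^{t+1}=x_i^te^{\sigma_i^t/K}$ and $a^t=P^\top y^t$, we require:

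- **(R1)** $0\le\sigma_i^t\le1$ and $x^T\le e^Lx^0$.
- **(R2)** $\sum_jy_j^t\le2$, $\ 0\le\ell^{t+1}-\ell^t\le1$, and $\ell^T-\ell^0\le H$.
- **(R3)** $P_j(x^{t+1}-x^t)\le\ln(y_j^{t+1}/y_j^t)+\ell^{t+1}-\ell^t\le1$.
- **(R4)** For $t\in G$ and $t\le s\le T$, we have $\|\sqrt{y^t}-\sqrt{y^s}\|^2\le R(t,s)$, where
$$R(t,s)=12\sum_ia_i^t\sigma_i^t(x_i^s-x_i^t)+(s-t)\nu^t+\kappa(1+\ell^s-\ell^t).$$

For an interval $I$ of iterations, let $D(I)=\frac1K\sum_{t\in I}\sum_ia_i^tx_i^t(\sigma_i^t)^2$. The *energy* of the run is
$$E=D([0,T))+\sum_{t<T}\nu^t+\kappa H.$$

Note that $R(t,s)$ is non-decreasing in $s$. Also, (R2) and (R3) imply that $\ln y_j$ changes by at most $1$ per step, and that

$$y_j^s\ge e^{-(\ell^s-\ell^t)}y_j^t\qquad(t\le s).\tag{6}$$

► **Lemma 4.** *Assume only (R1). For every set $S$ of iterations and every $u\ge0$ with $Pu\le\mathbf 1$,*
$$\sum_{t\in S}\sum_ia_i^t\sigma_i^tu_i\le KL\cdot M(S).$$

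**Proof.** Let $\bar y_j=\max_{t\in S}y_j^t$. Then $a^t\le P^\top\bar y$ for $t\in S$. Now use $\sum_t\sigma_i^t\le KL$ and $\langle\bar y,Pu\rangle\le M(S)$. ◀

The next claim handles a single constraint.

► **Claim 5.** *In a monotone run, suppose that $t<s$ and $y_j^t>\theta>0$. With $r$ ranging over $[t,s)$,*

$$\sum_r\sum_iP_{ji}\sigma_i^r(x_i^s-x_i^r)\le10KL\Bigg[\frac{s-t}{K^2}\sum_{r:\,y_j^r>e^{-5}\theta}\sum_iP_{ji}x_i^r(\sigma_i^r)^2+\sum_{r:\,y_j^r<e^{-3}\theta}(\ell^{r+1}-\ell^r)\Bigg].$$

**Proof.** We have $x^r\ge x^t$ and $\sum_r\sigma_i^r=K\ln(x_i^s/x_i^t)$. By (3), the left side is therefore at most
$$5KL\sum_iP_{ji}\big(\sqrt{x_i^s}-\sqrt{x_i^t}\big)^2.$$

Call $r$ *heavy* if $y_j^r>e^{-5}\theta$, and *light* otherwise. Let $\xi_i^r=\sqrt{x_i^{r+1}}-\sqrt{x_i^r}$, so that $0\le\xi_i^r\le\sqrt{x_i^r}\,\sigma_i^r/K$. Then

$$\Big(\sum_{r\text{ heavy}}\xi_i^r\Big)^2\le\frac{s-t}{K^2}\sum_{r\text{ heavy}}x_i^r(\sigma_i^r)^2,\qquad\Big(\sum_{r\text{ light}}\xi_i^r\Big)^2\le\sum_{r\text{ light}}(x_i^{r+1}-x_i^r).$$

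The first bound is Cauchy–Schwarz. The second holds because $x_i^{r+1}-x_i^r=\xi_i^r(2\sqrt{x_i^r}+\xi_i^r)$, and $\sqrt{x_i^r}$ is at least the sum of the earlier increments.

Since $(A+B)^2\le2A^2+2B^2$, it remains to bound the load added to row $j$ in light steps. Let $\chi^r=\min\{0,\,4+\ln(y_j^r/\theta)\}$. We claim that

$$\mathbb 1[r\text{ light}]\,P_j(x^{r+1}-x^r)\le\chi^{r+1}-\chi^r+\mathbb 1[y_j^r<e^{-3}\theta]\,(\ell^{r+1}-\ell^r).$$

- If $r$ is light, then $y_j^r,y_j^{r+1}\le e^{-4}\theta$, and this is (R3).
- If $y_j^r\ge e^{-3}\theta$, then $\chi^r=\chi^{r+1}=0$ and both sides vanish.
- Otherwise the left side is zero, and the right side is non-negative by (6).

Sum over $r$ and use $\chi^t=0\ge\chi^s$. ◀

From now on, $h$ denotes the least positive integer with $2^h\ge8(h+1)H$. Thus $h=O(\log H)$ and $2^h\le16hH$.

► **Lemma 6** (Envelope). *There is an absolute constant $c_1$ with the following property. Suppose a monotone run has length $T=2^h\tau$ for an integer $\tau\ge c_1h^3KL$, and $|G|\ge3T/4$. Then some $S\subseteq G$ with $|S|\ge T/2$ satisfies*
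$$M(S)=O(1+h^3LE).$$

**Proof.** *Choosing $S$.* Halve $[0,T)$ repeatedly to form a binary tree of height $h$. Its leaves, of length $\tau$, are the *blocks*. The *rise* of $[t,s)$ is $\ell^s-\ell^t$, and $I^-$ denotes the left half of an internal node $I$.

Start with $S=G$ and remove every block of rise greater than $1$. Then go through the internal nodes $I$ in order of increasing length. Remove all of $I^-$ from $S$ if
$$\mathrm{rise}(I)>|I^-|/\tau\qquad\text{or}\qquad|S\cap I^-|<|I^-|/(8h).$$

Removing the blocks costs at most $H\tau$ iterations. At each of the $h$ lengths, the first rule costs at most $H\tau$ and the second at most $T/(16h)$. The total is at most $3T/16$, so $|S|\ge T/2$.

Call $I$ *live* if the final $S$ meets $I^-$. Any removal after $I$ is processed takes all of $I^-$ or none of it. Hence every live $I$ satisfies

$$|S\cap I^-|\ge\frac{|I|}{16h},\qquad\mathrm{rise}(I)\le\frac{|I|}{\tau}.\tag{7}$$

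*Chaining.* Put $\psi^t=\sqrt{y^t}$. For a live node $I=[t_0,t_2)$ with midpoint $t_1$, let $\Gamma(I)$ be the average of $R(t,t_2)$ over $t\in S\cap I^-$. Applying (R4) and the triangle inequality through such $t$ gives

$$\|\psi^r-\psi^{t_2}\|^2\le4\Gamma(I)\qquad(t_1\le r\le t_2).\tag{8}$$

For any node $I=[t_0,t_2)$, define the following sums over the live nodes $J\subseteq I$:
$$W(I)=\sum_J\Gamma(J),\qquad\omega_j(I)=h\sum_J\big(\psi_j^{\mathrm{mid}(J)}-\psi_j^{\mathrm{end}(J)}\big)^2.$$

An *anchor* of $I$ is the right endpoint $q$ of a block in $I$ that meets $S$. Walk up the tree from that block to $I$. The right endpoint changes only when we pass from a left half to its parent, and that parent is live. So $[q,t_2)$ is tiled by the right halves of at most $h$ live nodes. By (8) and Cauchy–Schwarz, for every anchor $q$ and every $r\in[q,t_2]$,

$$(\psi_j^q-\psi_j^{t_2})^2\le\omega_j(I),\qquad\sum_j\omega_j(I)\le4hW(I),\qquad\|\psi^r-\psi^{t_2}\|^2\le4hW(I).\tag{9}$$

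*The weight lost in a window.* Fix a live $I$. For $r\in I$, let $\hat y_j^r=\max\{y_j^t:t\in S\cap I^-,\ t\le r\}$, or $0$ if there is no such $t$. We claim that

$$\sum_j(\hat y_j^r-e^3y_j^r)_+\le112\,hW(I).\tag{10}$$

Suppose the $j$-th term is positive. Let $t$ attain the maximum, and let $q$ be the right endpoint of its block. This block has rise at most $1$, so by (6), $y_j$ is at least $y_j^t/e$ throughout $[t,q]$. Hence $r>q$ and $\psi_j^q>e\,\psi_j^r$. It follows that
$$\hat y_j^r\le e\,y_j^q\le7(\psi_j^q-\psi_j^r)^2\le14\,\omega_j(I)+14(\psi_j^r-\psi_j^{t_2})^2.$$
If any term is positive, $r$ comes after an anchor, so summing and applying (9) proves (10).

*Bounding $\Gamma(I)$.* Let
$$Q=\sum_{t\in S\cap I^-}\sum_jy_j^t\sum_iP_{ji}\sigma_i^t(x_i^{t_2}-x_i^t),$$
and write $y_j^t=\int_0^\infty\mathbb 1[y_j^t>\theta]\,d\theta$. For each $j$ and $\theta$, apply Claim 5 with $s=t_2$, starting from the first $t\in S\cap I^-$ with $y_j^t>\theta$, if there is one.

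An iteration $r$ appears in the first sum in the bracket only when $\theta<e^5y_j^r$. It appears in the second only when $e^3y_j^r<\theta<\hat y_j^r$. Integrating over $\theta$, summing over $j$, and using (7) and (10), we get
$$Q\le10KL\Big[\frac{e^5|I|}{K}D(I)+112\,hW(I)\frac{|I|}\tau\Big].$$
Using (7) once more,
$$\Gamma(I)=O\Big(hL\,D(I)+h\sum_{t\in I}\nu^t+\frac{\kappa|I|}{\tau}+\frac{h^2KL}{\tau}W(I)\Big).$$

*Summing.* Let $W=W([0,T))$. Every iteration and every node lies in at most $h$ internal nodes, and $\sum_I|I|/\tau\le h2^h\le16h^2H$. Summing over the live nodes gives
$$W\le O(h^2LE)+O(h^3KL/\tau)\,W.$$
For $c_1$ large enough, the last term is at most $W/2$. Hence $W=O(h^2LE)$.

Finally, let $t\in S$ and let $q$ be the right endpoint of its block. By (6) and (9) at the root,
$$y_j^t\le e\,y_j^q\le2e\big(y_j^T+\omega_j([0,T))\big).$$
Therefore $M(S)\le2e(2+4hW)$. ◀

We now return to Algorithm 1. Set
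$$L=\ln(mK),\qquad\ell^t=\ln Y^t,\qquad\sigma_i^t=K\ln(1+\Delta_i^t/K)\in[\tfrac23\Delta_i^t,\Delta_i^t].$$
Then (R1)–(R3) hold up to time $T^*$ with $H=2K$. In (R3) the first two expressions are equal, and are at most $1/2$.

Following [10], call iteration $t$ *good* if $b^t\le3a^t$, and *bad* otherwise. Since $\delta_i\le3\sigma_i+\epsilon/50$, a good iteration satisfies

$$b_i-a_i\le3a_i\delta_i\le9a_i\sigma_i+\tfrac{\epsilon}{10}a_i.\tag{11}$$

► **Lemma 7** ([10]). *There are $O(K^2L)$ bad iterations.*

**Proof.** The ratio $Y/Z$ is non-decreasing and lies in $[1/n,\,ne^{2K}]$. Grouping iterations by $\lfloor\log_2(Y/Z)\rfloor$ gives $O(K)$ groups.

The quantity $(a_i/b_i)(Y/Z)$ is also non-decreasing. So if $a_i/b_i<1/3$ in some iteration, then $a_i/b_i<2/3$, and hence $\sigma_i\ge1/9$, in all earlier iterations of its group. By (R1) there are at most $9KL$ of those. ◀

The deletion of covering rows matters only near the end. Call $t$ *late* if $Z^t<(n/\epsilon)e^{-K}$. Since $Z^t$ is non-increasing, the late iterations form a final segment.

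► **Lemma 8.** *If $T\le T^*$ is not late, the first $T$ iterations form a monotone run with $\nu^t=0$, $\kappa=\epsilon$ and $E=O(\ln n+f^0-f^T)$.*

**Proof.** Let $t$ be good, let $t\le s\le T$, and put $d=x^s-x^t$. By the definition of $y$,
$$0\le\mathrm{KL}(y^t\|y^s)=\ell^s-\ell^t-\langle a^t,d\rangle.$$

Sum $e^{-(Cx^s)_k}$ over the rows present at time $t$. By Jensen's inequality, the result is at least $Z^te^{-\langle b^t,d\rangle}$. It is also at most $Z^s+ne^{-K}\le(1+\epsilon)Z^s$. Since $f^s\le f^t$,
$$\ell^s-\ell^t\le\ln(Z^t/Z^s)\le\langle b^t,d\rangle+\epsilon.$$

Thus $\mathrm{KL}(y^t\|y^s)\le\langle b^t-a^t,d\rangle+\epsilon$. Now (R4) follows from (2), (11) and $\langle a^t,d\rangle\le\ell^s-\ell^t$.

For the energy, $a_i\sigma_i^2\le b_i\Delta_i^2$, so Lemma 1 gives $D([0,T))\le\frac54(f^0-f^T)$. Also $\kappa H=20\ln n$. ◀

Suppose now that $\gamma:=1-\lambda^*\ge10\epsilon$, and let $u$ be optimal in (1). By (5) and (11), every good iteration has $\sum_ia_i\sigma_iu_i\ge\gamma/10$. Lemma 4 then shows that every set $S$ of good iterations before $T^*$ satisfies

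$$|S|\le10KL\cdot M(S)/\gamma.\tag{12}$$

► **Lemma 9.** *If $\gamma\ge10\epsilon$, there are $O(K^2L\log K)$ late iterations.*

**Proof.** For late $t\le s$, we have $\ell^s-\ell^t\le\ln(Z^t/Z^s)\le\ln(n/\epsilon)$, because $Z^s\ge e^{-K}$. Grouping the good late iterations by $\lfloor\ell^t\rfloor$ gives $O(\ln(n/\epsilon))$ groups.

By (6), each group $S$ has $M(S)\le e$. By (12), it therefore has $O(KL/\epsilon)$ members. Since $\ln(n/\epsilon)/\epsilon=O(K\log K)$, adding the bad iterations from Lemma 7 gives the bound. ◀

► **Theorem 10.** *Let $K=10\ln n/\epsilon$. If $\lambda^*\le1-10\epsilon$, Algorithm 1 returns a solution within*
$$O\big(K^2\log^2(mK)\log^3K\big)$$
*iterations. Cut off at this bound, it solves the $(1+\epsilon)$-feasibility problem in parallel time $\tilde O(1/\epsilon^2)$ and work $\tilde O(N/\epsilon^2)$. On some instances with $\lambda^*=1-10\epsilon$, it takes $\Omega(\epsilon^{-1}K\log K)$ iterations.*

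**Proof.** Let $\tau=\lceil ch^2KL^2\rceil$ for a large absolute constant $c$, and let $T=2^h\tau$. Then $16ch^3K^2L^2\le T=O(ch^3K^2L^2)$. Suppose that $T\le T^*$ and that $T$ is not late.

Since $h=O(\log K)=O(L)$, we have $\tau\ge c_1h^3KL$. By Lemma 7, at least $3T/4$ of the first $T$ iterations are good. Every $x\ge0$ satisfies $\max Px\ge\lambda^*\min Cx$, so (4) gives $f^T\ge-\gamma K$. As $\gamma K\ge\ln n$, Lemma 8 gives $E=O(\gamma K)$.

Apply (12) to the set $S$ from Lemma 6:
$$T/2\le\frac{10KL}{\gamma}\cdot O(h^3L\gamma K)=O(h^3K^2L^2).$$
The implied constant does not depend on $c$, so this is a contradiction for $c$ large. Hence at most $T$ iterations are not late, and Lemma 9 bounds the rest.

A run that reaches the cutoff may therefore report "infeasible", and all other answers are correct by Lemma 2. Each iteration takes $O(\log N)$ time and $O(N)$ work.

For the lower bound, take one variable, with packing coefficients $1$ and covering coefficients $1/(1-10\epsilon)$. Each iteration multiplies $x$ by $1+5\epsilon/K$, and $x$ must grow from $1$ to at least $K/2$. ◀

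## 4 A Stateless Algorithm

Here every variable is an agent, and the agents act in synchronous rounds. An agent sees its own value, its own column, and the current values of the constraints in which it appears. It remembers nothing else. All agents know $\epsilon,m,n$ and a range parameter $\rho\ge1$. Each scales its variable so that $\max_jP_{ji}=1$.

Let $\Lambda=\ln(mn\rho/\epsilon)$. For a sufficiently large absolute constant $c_2$, set
$$p=\Big\lceil\frac{1000\ln n}{\epsilon}\Big\rceil,\quad\beta=\frac{\epsilon}{c_2\Lambda^6},\quad\eta=\frac\beta{2p},\quad\varphi=\frac{\epsilon}{200m\rho},\quad U=\frac{2\rho^2}\varphi.$$

> **Algorithm 2** (one round of agent $i$)
>
> 1. Clip $x_i$ to $[\varphi,U]$.
> 2. Let $a_i=\sum_jP_{ji}(Px)_j^{p-1}$ and $b_i=\sum_kC_{ki}(Cx)_k^{-p-1}$.
> 3. Set $x_i\leftarrow\max\{\varphi,\ e^{-\eta}x_i,\ (b_i/a_i)^{1/(2p)}x_i\}$.

The potential is now $\Phi=Y+Z$, where $Y=\sum_j(Px)_j^p$ and $Z=\sum_k(Cx)_k^{-p}$. The middle term of the update makes $e^{\eta t}x^t$ non-decreasing, which lets us apply Lemma 6. The proofs are in Appendix B.

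► **Theorem 11.** *Suppose that $Px^*\le\mu\mathbf 1$ and $Cx^*\ge\mu^{-1}\mathbf 1$ for some $x^*\ge0$ and some $\mu\in[1/\rho,\rho]$. From any starting point, every iterate of Algorithm 2 after the first $O(\Lambda^8/\epsilon^2)$ rounds satisfies*
$$\max Px\le(1+\epsilon)\mu,\qquad\min Cx\ge\frac1{(1+\epsilon)\mu}.$$

The case $\mu=\rho=1$ covers all instances with $\lambda^*\le1$. The algorithm does not use $\mu$. So whenever $\rho^{-2}\le\lambda^*\le\rho^2$, taking $\mu=\sqrt{\lambda^*}$ shows that it approximates (1) within a factor $(1+\epsilon)^2$, with no binary search.

► **Proposition 12.** *Let $p\ge1/\epsilon$ and $0\le\varphi\le\epsilon/(6p)$. Let $g$ be any positive function for which the update $x_i\leftarrow\max\{\varphi,\,g(b_i/a_i)x_i\}$ never increases $\Phi$, on any instance and from any positive $x\ge\varphi\mathbf 1$. Then there are a two-variable instance and a starting point for which $\max Px>(1+\epsilon)\lambda^*\min Cx$ during the first $p/(18\epsilon)$ rounds.*

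For $\rho\ge p$, the update in step 3 of Algorithm 2 belongs to this class.

## Appendix A Proof of Lemma 1

For $|w|\le1/2$, we have $e^w\le1+w+\frac35w^2$. Packing row $j$ increases by $w_j=\frac1K\sum_iP_{ji}x_i\Delta_i$. Since $P_jx\le K$, we have $w_j\le1/2$, and Cauchy–Schwarz gives $w_j^2\le\frac1K\sum_iP_{ji}x_i\Delta_i^2$. The same bounds hold for every covering row still present, and further deletions only decrease $Z$.

Using $\ln(1+w)\le w$, we obtain
$$\ln\frac{Y^{t+1}}{Y^t}\le\frac1K\sum_ia_ix_i\big(\Delta_i+\tfrac35\Delta_i^2\big),\qquad\ln\frac{Z^{t+1}}{Z^t}\le\frac1K\sum_ib_ix_i\big(-\Delta_i+\tfrac35\Delta_i^2\big).$$
If $\Delta_i>0$, then $a_i-b_i=-2b_i\Delta_i$ and $a_i+b_i\le2b_i$. Adding the two bounds proves the lemma. ◀

## Appendix B Analysis of the Stateless Algorithm

Until the proof of Proposition 12, we assume the hypothesis of Theorem 11. Note that $\nabla\Phi=p(a-b)$, $\langle a,x\rangle=Y$ and $\langle b,x\rangle=Z$.

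The function $F=\Phi^{1/p}$ is convex, being the $p$-norm of non-negative convex functions. It bounds both $\max Px$ and $1/\min Cx$ from above. Put $F_*=n^{1/p}\mu$, so that $F(x^*)\le F_*$. We write one update as $x_i'=x_ie^{d_i/(2p)}$.

► **Lemma 13.** *If $x\in[\varphi,U]^m$, then $x'\in[\varphi,U]^m$, and*
$$\Phi(x)-\Phi(x')\ge\frac14\sum_{i:\,d_i>0}a_ix_id_i^2+\frac\beta8\sum_{i:\,d_i=-\beta}(a_i-b_i)x_i,$$
*where every summand is non-negative.*

**Proof.** Since $x^*\le\mu\mathbf 1$, we have $x\ge(\varphi/\mu)x^*$, and so $\min Cx\ge\varphi/\rho^2$. Hence $b_ix_i\le Z\le U^p$, while $a_ix_i\ge x_i^p$. Thus $(b_i/a_i)^{1/(2p)}x_i\le\sqrt{Ux_i}\le U$, which proves the first claim.

Apply Jensen's inequality to each row, with weights $P_{ji}x_i/(Px)_j$ or $C_{ki}x_i/(Cx)_k$. This gives $\Phi(x')\le\sum_ix_i(a_ie^{d_i/2}+b_ie^{-d_i/2})$, so
$$\Phi(x)-\Phi(x')\ge\sum_ix_i(e^{d_i/2}-1)(b_ie^{-d_i/2}-a_i).$$
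Each $d_i$ lies between $0$ and $\ln(b_i/a_i)$, so each term is non-negative.

If $d_i>0$, then $b_i=a_ie^{d_i}$, and the term equals $a_ix_i(e^{d_i/2}-1)^2\ge a_ix_id_i^2/4$.

If $d_i=-\beta$, then $b_i\le e^{-\beta}a_i$. Hence $a_i-b_ie^{\beta/2}\ge a_i-\sqrt{a_ib_i}\ge(a_i-b_i)/2$, and $1-e^{-\beta/2}\ge\beta/4$. ◀

In particular, clipping has an effect only in the first round, and $\Phi$ never increases after that clip.

► **Lemma 14.** *After $1/\beta$ rounds, $b\le e^{1/2}a$ in every round.*

**Proof.** Since $x'\ge e^{-\eta}x$, the value $\ln(b_i/a_i)$ rises by at most $2p\eta=\beta$ per round. If it exceeds $1/2$, then it exceeded $1/4$ in each of the preceding $\lfloor1/(4\beta)\rfloor$ rounds. Each of those rounds multiplied $x_i$ by at least $e^{1/(8p)}$. For large $c_2$ this contradicts $\ln(U/\varphi)=O(\Lambda)$. ◀

► **Lemma 15.** *Let $\epsilon/4\le\gamma\le1/2$, and start from any round after the first $1/\beta$. Within $160/(\beta\gamma)$ further rounds, either $\Phi$ has halved or $F\le F_*/(1-\gamma)$.*

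**Proof.** Call the starting time $0$. Take
$$K=2p,\qquad L=\ln(2U/\varphi),\qquad H=80/\gamma,\qquad\kappa=\epsilon.$$
Then $h,L=O(\Lambda)$ and $K=O(\Lambda/\epsilon)$. Since $2^h\le16hH\le H/\beta$, we can choose $T=2^h\tau$ in $[H/\beta,\,2H/\beta]$. For large $c_2$, we have $\tau\ge1/(16h\beta)\ge c_1h^3KL$. Also $\eta T\le320/(p\epsilon)\le\ln2$.

Suppose neither event has happened by time $T$. Then $F^0\ge\mu\ge1/\rho$. For the analysis, divide $P$ by $F^0$ and multiply $C$ by $F^0$, rescaling $F_*$ with $F$. This leaves the ratios $b_i/a_i$ unchanged. Now $1/2\le\Phi^t\le1$, the entries of $P$ are at most $\rho$, and $Px^*\le\mathbf 1$.

Put
$$v^t=Px^t,\qquad y^t=(v^t)^{p-1},\qquad X^t=\tfrac{p-1}2e^{\eta t}x^t,\qquad\ell^t=(p-1)\eta t,\qquad\nu^t=\beta(Y^t-Z^t)_+.$$
We show that $(X^t,y^t,\ell^t)$ is a monotone run in which all iterations are good.

*Conditions (R1)–(R3).* We have $a^t=P^\top y^t$ and $\sigma_i^t=d_i^t+\beta$. By Lemma 14, $\sigma_i^t\in[0,1]$ and

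$$(b_i-a_i)_+\le2a_i\sigma_i.\tag{13}$$

Together with Lemma 13, this gives (R1). Hölder's inequality gives $\sum_jy_j^t\le n^{1/p}\le2$, and $\ell^T\le\beta T/2\le H$. This gives (R2).

Let $w^t=e^{\eta t}v_j^t\le2$. The middle expression of (R3) equals $(p-1)\ln(w^{t+1}/w^t)$. It is at most $(p-1)/K$, and at least $\frac{p-1}2(w^{t+1}-w^t)=P_j(X^{t+1}-X^t)$.

*Condition (R4).* For scalars $v,\tilde v\ge0$, convexity of $v\mapsto v^{p/2}$ gives
$$\tilde v^p-v^p-pv^{p-1}(\tilde v-v)\ge(\tilde v^{p/2}-v^{p/2})^2.$$
Since $Z$ is convex and $\Phi^s\le\Phi^t$, it follows that
$$\|(v^s)^{p/2}-(v^t)^{p/2}\|^2\le p\langle b^t-a^t,x^s-x^t\rangle.$$
Now substitute
$$x^s-x^t=\tfrac2{p-1}e^{-\eta s}(X^s-X^t)-(1-e^{-\eta(s-t)})x^t.$$
By (13), the right side of the inequality is at most $6\sum_ia_i^t\sigma_i^t(X_i^s-X_i^t)+(s-t)\nu^t/2$.

If $\max(v_j^s,v_j^t)\ge1/2$, then
$$\big(\sqrt{y_j^s}-\sqrt{y_j^t}\big)^2\le2\big((v_j^s)^{p/2}-(v_j^t)^{p/2}\big)^2.$$
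The other rows contribute at most $n2^{1-p}\le\epsilon$ in total. This proves (R4).

*The energy.* Split $Y-Z=\sum_i(a_i-b_i)x_i$ into three parts.

- Variables with $b_i\ge e^{-\beta}a_i$ contribute at most $\beta$.
- The other variables with $d_i=-\beta$ contribute at most $8(\Phi^t-\Phi^{t+1})/\beta$, by Lemma 13.
- The remaining variables are stopped by the floor, so $x_i\le2\varphi$. They contribute at most $2\varphi\sum_ia_i\le4\varphi m\rho=\epsilon/50$.

Therefore

$$(Y^t-Z^t)_+\le\frac8\beta(\Phi^t-\Phi^{t+1})+\beta+\frac\epsilon{50}.\tag{14}$$

As $\beta T\le640/\epsilon$ and $\beta\le\epsilon$, this gives $\sum_t\nu^t=O(1)$. Next, $X^t/K\le x^t/2$ and $\sigma_i^2\le2(d_i)_+^2+2\beta^2$. So Lemma 13 gives $D([0,T))\le4(\Phi^0-\Phi^T)+\beta^2T=O(1)$. Finally $\kappa H=O(1)$, and hence $E=O(1)$.

*The contradiction.* Lemma 6 yields a set $S$ with $|S|\ge T/2$ and $M(S)=O(h^3L)$. Convexity of $F$, whose gradient is $(F/\Phi)(a-b)$, gives
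$$\langle b^t-a^t,x^*-x^t\rangle\ge\Phi^t(1-F_*/F^t)\ge\gamma/2.$$
By (13),
$$2\sum_ia_i^t\sigma_i^tx_i^*\ge\gamma/2-(Y^t-Z^t)_+.$$
By (14), the average of $(Y^t-Z^t)_+$ over $S$ is at most $8/(\beta T)+\beta+\epsilon/50\le\gamma/4$. Lemma 4 now gives
$$\frac5\beta\le\frac{\gamma T}{16}\le KL\cdot M(S)=O(\Lambda^6/\epsilon).$$
The implied constant does not depend on $c_2$, so this is false for $c_2$ large. ◀

**Proof of Theorem 11.** After the first clip, $F\le2mU$, so $\ln(F/F_*)=O(\Lambda)$. Wait $1/\beta$ rounds, then apply Lemma 15 repeatedly with $\gamma=1/2$. The potential can halve only $O(p\Lambda)$ times before $F\le2F_*$, so this takes $O(p\Lambda/\beta)$ rounds.

Next take $\gamma=1/4,1/8,\dots$, ending with the first value that is at most $\epsilon/2$. Each stage starts with $F\le F_*/(1-2\gamma)$. It therefore involves $O(p\gamma)$ halvings and $O(p/\beta)$ rounds.

After $O(p\Lambda/\beta)=O(\Lambda^8/\epsilon^2)$ rounds in all,
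$$F\le\frac{n^{1/p}\mu}{1-\epsilon/2}\le(1+\epsilon)\mu.$$
By Lemma 13 this remains true in every later round. ◀

**Proof of Proposition 12.** First take $P=C=(1)$ and $x=e^{-\zeta/(2p)}$, where $|\zeta|\le9\epsilon$. Here $b/a=e^\zeta$ and $\Phi=2\cosh(p\ln x)$. Since $\Phi$ does not increase, $|\ln g(e^\zeta)|\le|\zeta|/p$.

Now take $P=(1,\ 1)$ and $C=(1,\ 1+4\epsilon)$, so that $\lambda^*=1/(1+4\epsilon)$. Put $w=x_2/(x_1+x_2)$ and $\zeta=\ln(Z/Y)$. Then
$$Cx/Px=1+4\epsilon w,\qquad\Phi=2(1+4\epsilon w)^{-p/2}\cosh(\zeta/2).$$
Start with $\zeta=0$ and $w=\epsilon/(3p)$. This point is above the floor, and $\Phi\le2$ from then on.

As long as $w\le\epsilon/p$, we have $\cosh(\zeta/2)\le e^{2\epsilon^2}$, so $|\zeta|\le5\epsilon$. Hence $|\ln(b_i/a_i)|\le9\epsilon$ for both variables, and $\ln w$ changes by at most $18\epsilon/p$ per round.

It follows that $w\le\epsilon/p$ during the first $p/(18\epsilon)$ rounds. In those rounds $Px/Cx\ge1/(1+\epsilon)>(1+\epsilon)\lambda^*$. ◀
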